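Claude

*Autonomous unpublished manuscript*

Article

# The Price of a Daily Repeating Plan for Battery-Powered Drones on a Fixed Flight Network Is Polylogarithmic

**Abstract:** Polynomial algorithms for periodic fleet scheduling rest on the fact that an optimal plan may use the same connections every day. We ask how much of this fact survives when the vehicles have batteries. The flights and the fleet are fixed, drones present at the same place and time are interchangeable, and a stop at a charging site restores a battery completely. We prove that if any plan, periodic or not, can be flown with battery capacity R, then a daily repeating plan can be flown with capacity (1 + ln m)²R, where m is the number of network arcs entering charging sites. Such a plan is found in polynomial time. Conversely, there are networks with n arcs in which every daily repeating plan needs Ω(log n / log log n) times the capacity of a plan that repeats every two days. Approximating the least capacity of a daily repeating plan within any constant factor is NP-hard. A logarithmic gap between the upper and lower bounds remains.

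**Keywords:** periodic scheduling; fleet of drones; maintenance routing; confluent flow; approximation algorithm

## 1. Introduction

A fleet serving a periodic timetable has to be planned over an infinite horizon. Kats and Levner [1] maximize the average environmental benefit of such a fleet by folding the infinite graph of tasks into a single period and solving an assignment problem. The result is a *daily plan*, in which each flight is followed by the same flight every day. Their model places no limit on how long a drone flies without recharging.

A battery changes the problem, because a drone now carries its state from one day to the next. Varying the connections may then let the fleet fly a timetable that no daily plan can fly. We call the ratio of the battery capacities needed in the two cases the *price of daily repetition*. It measures what is lost by folding the problem into one period.

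We study this price when the flights and the fleet are fixed and only the connections at each site may be chosen. There are three results.

- The price is at most (1 + ln m)², where m is the number of arcs entering charging sites. A daily plan within this bound can be computed in polynomial time.
- The price can be Ω(log n / log log n) in a network with n arcs, even against plans of period two and even if all flights consume the same energy.
- The best daily plan cannot be approximated within a constant factor unless P = NP. It cannot be approximated within (log n)^{1−ε} unless NP has quasi-polynomial algorithms.

Section 2 reviews earlier work, and Section 3 states the problem and the theorems. Section 4 reduces the problem to finding a forest of flights, and Section 5 turns the forest into a daily plan. Section 6 constructs the networks used for the lower bounds of Sections 7 and 8. Section 9 concludes.

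## 2. Previous work

Without batteries, the smallest fleet for a periodic timetable is given by a finite assignment or flow problem, as shown by Karzanov and Livshits [2] and Orlin [3]. Kats and Levner [1] extended this approach to the average benefit per vehicle and obtained a cubic algorithm.

Recharging is mathematically the same constraint as aircraft maintenance. Gopalan and Talluri [4] and Talluri [5] studied daily plans in which every aircraft visits a base at least once in γ days. Meunier, Parmentier and Tellache [6] pointed out that the restriction to daily plans had never been justified. They proved that it loses nothing for γ ≤ 4 and left γ ≥ 5 open. Their model is the special case of ours in which every flight takes one day and one unit of energy. Our results bound the loss for every γ and show that it is unbounded as γ grows. We do not treat individual small values of γ.

Choosing a daily plan amounts to decomposing a flow into trails so that the longest is as short as possible. Pieńkosz and Kołtyś [7] proved that such a decomposition problem for integral flows is strongly NP-hard, and proposed two approximation algorithms. We know of no published polylogarithmic guarantee. Dokka and Goerigk [8] ruled out constant approximation factors for multi-level bottleneck assignment. Their problem allows arbitrary restrictions on connections, whereas in ours every arrival at a node may be connected to every departure.

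Our proofs use several known ideas. The one substantial external result is the theorem on confluent flows of Chen, Kleinberg, Lovász, Rajaraman, Sundaram and Vetta [9]. Our algorithm adapts the last-exit rule for Euler tours [10]. The averaging step in its analysis is familiar from cup-emptying games [11,12]. The encoding of satisfiability in Section 8 follows the reduction for paths with forbidden pairs [13].

## 3. Description of the problem

A *periodic flight network* is a directed multigraph with n arcs in which every node has as many incoming as outgoing arcs. Some nodes are *chargers*, and every connected component contains one. Each arc e has a rational *energy* w_e ≥ 0 and an integer *transit time* k_e ≥ 0. Every directed cycle has positive total transit time. An arc entering a charger is called *final*, and m denotes the number of final arcs. By the degree condition, exactly m arcs leave chargers.

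On every day τ ∈ ℤ, one drone leaves along each arc e, and it arrives on day τ + k_e. A *plan* specifies, for each node and each day, a bijection from the incoming arcs to the outgoing arcs. We call this bijection a *pairing*; it tells each arriving drone how to continue. A plan has *period q* if its pairings repeat after q days. It is *daily* if it has period 1.

The *range* of a plan is the supremum of the energy spent by one drone on consecutive arcs with no charger between them. This is the battery capacity that the plan requires. A *sortie* is a route from a charger to the next charger. Let R₁ be the least range of a daily plan, and let R_∞ be the infimum of the ranges of all plans. Euler tours of the components give a daily plan of finite range, so R_∞ ≤ R₁ < ∞.

**Problem A.** Find a daily plan of small range, and compare R₁ with R_∞.

**Remark 1.** Consider a timetable with arbitrary departure and arrival times and no deadheading. Once the initial positions of the drones are fixed, the number waiting at each site at each moment is determined. The usual time–space network [14] is then a periodic flight network. Its nodes are the events at each site, and its arcs are the flights and one ground arc of energy zero for each waiting drone. The number k_e counts the midnights crossed by e. All plans use the same number K = Σk_e of drones. If benefits are attached to flights, all plans also have the same average benefit E/K in the sense of [1]. Deadhead flights fixed in advance can be treated as ordinary flights.

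**Remark 2.** It is essential that all connections at a node are allowed. Take three simultaneous tasks of positive energy and three drones, with recharging only after task 2. Allow only the next-day connections 1→1, 1→2, 2→1, 2→3, 3→2 and 3→3. There are exactly two assignments, (1)(2 3) and (1 2)(3). Each leaves one drone without recharging forever, while alternating them recharges every drone every third day. Thus the price can be infinite under arbitrary restrictions on connections.

Write H_m = 1 + 1/2 + … + 1/m, so that H_m ≤ 1 + ln m.

**Theorem 1.** In every periodic flight network, a daily plan of range at most H_m(1 + ln m)R_∞ can be found in polynomial time.

**Theorem 2.** Let L be a positive integer and M = 6L² + 1. There are periodic flight networks with one charger and all transit times equal to 1 that have the following properties.

(i) The first network has energies in {0,1} and at most 6(4L+2)^L arcs. It has a plan of period 2 and range at most 3, while R₁ ≥ L.

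(ii) The second network has all energies equal to 1 and at most 6M(4L+2)^L arcs. It has a plan of period 2 and range at most 4M, while R₁ ≥ LM.

In both families, R₁/R_∞ = Ω(log n / log log n).

**Theorem 3.** Consider periodic flight networks with one charger, all transit times equal to 1, and energies in {0,1}. For every fixed integer L ≥ 4, it is NP-hard to distinguish R₁ ≤ 3 from R₁ ≥ L. Moreover, for fixed 0 < ε < 1, no polynomial algorithm approximates R₁ within (log n)^{1−ε}, unless every problem in NP has a deterministic quasi-polynomial algorithm.

## 4. Reduction to a forest problem

We first replace an arbitrary plan by a finite object. In the following linear program, y_e represents the average energy spent since the last recharge, measured at the end of arc e.

**Problem B.** Minimize ρ subject to

$$w_e\le y_e\le \rho \quad\text{for every arc } e, \tag{1}$$

$$y_e=w_e \quad\text{for every arc } e \text{ leaving a charger}, \tag{2}$$

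$$\sum_{e\text{ leaves }v}(y_e-w_e)=\sum_{e\text{ enters }v}y_e \quad\text{for every node } v \text{ that is not a charger}. \tag{3}$$

Denote the optimal value by ρ*.

**Proposition 1.** ρ* ≤ R_∞.

*Proof.* Take a plan of finite range R. Consider the drone that leaves along e on day τ. Let a(e,τ) be the energy it has spent since its last recharge, including w_e. If it has never recharged, count its whole past. Then w_e ≤ a(e,τ) ≤ R, and a(e,τ) = w_e if e leaves a charger. At any other node v the pairing is a bijection, so

$$\sum_{e\text{ leaves }v}\bigl(a(e,\tau)-w_e\bigr)=\sum_{e\text{ enters }v}a(e,\tau-k_e).$$

Average these equations over τ = 1, …, T. Shifting the days by k_e changes the average of a(e,τ) by at most k_eR/T. Choose a sequence T → ∞ along which all n averages converge. Their limits satisfy (1)–(3) with ρ = R. ∎

**Remark 3.** The limits do not depend on any finite set of days. Hence Proposition 1 and Theorem 1 also apply to plans that have a first day and an arbitrary initial phase, as in [6].

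A *return forest* assigns to every non-final arc e a *parent* φ(e), which is an arc leaving the node where e ends. Repeated application of φ must lead to a final arc. The arcs of the network are thereby partitioned into m trees, rooted at the final arcs. The *weight* of a tree is the total energy of its arcs.

**Problem C.** Find a return forest whose heaviest tree has small weight.

To solve this problem we use confluent flows. Consider a directed graph with m sinks, which have no outgoing arcs, and a demand d(x) ≥ 0 at each node x. A *flow* assigns nonnegative values to the arcs so that, at every non-sink x, outflow equals inflow plus d(x). Its *congestion* is the maximum, over all nodes, of inflow plus demand. A flow is *confluent* if every node sends flow along at most one arc.

**The Confluent Flow Theorem [9].** If a flow of congestion at most ρ exists, then a confluent flow of congestion at most (1 + ln m)ρ can be found in polynomial time.

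**Proposition 2.** A return forest in which every tree has weight at most (1 + ln m)ρ* can be found in polynomial time.

*Proof.* Build an auxiliary graph whose nodes are the arcs of the network. Join e to e′ whenever e ends where e′ begins and that node is not a charger. Give e the demand w_e, and let the final arcs be the sinks.

Let y be an optimal solution of Problem B. For a network node v that is not a charger, let Y be the common value of the two sides of (3). For every e entering v and e′ leaving v, send

$$y_e\,(y_{e'}-w_{e'})/Y$$

units from e to e′. If Y = 0, send nothing. By (2) and (3), each e receives y_e − w_e units, and each non-final e sends y_e units. This is a flow of congestion at most ρ*.

Apply the Confluent Flow Theorem. In the resulting flow nothing leaves a cycle of positive flow, so no demand lies on such a cycle or enters it. Therefore each positive demand follows a unique path to a sink. These paths define the parents of their non-final members, and the total demand reaching each sink is at most (1 + ln m)ρ*.

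All arcs not yet assigned to a tree have energy zero. Each component of the network is strongly connected and contains a charger, so every auxiliary node has a path to a sink. We can therefore attach the remaining arcs one at a time to arcs already in the forest. No weight changes. ∎

**The illustrative example.** Table 1 describes a network with one charger c and two other sites u and v. Every flight takes one day.

**Table 1.** Input data.

| Flight | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| From | c | c | u | u | v | v | u |
| To | u | u | v | v | u | c | c |
| Energy | 1 | 2 | 3 | 1 | 2 | 1 | 2 |

The final arcs are 6 and 7. Equations (2) and (3) give y₆ + y₇ = 12, so ρ* ≥ 6. The sorties (2,3,6) and (1,4,5,7) show that ρ* = R_∞ = R₁ = 6. One return forest is

φ(1) = 3, φ(3) = φ(4) = 6, φ(2) = φ(5) = 7.

Both of its trees have weight 6. We return to this example in Section 5.

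## 5. From a return forest to a daily plan

A tree is not a route, since several children share a parent and only one drone can fly it. We give the parent to the drone that has spent the most energy. The other drones continue on *leaves*, that is, arcs with no children, which may belong to other trees. The energies depend on these choices, but they can all be computed in a single sweep.

### 5.1 Algorithm A1

The algorithm *opens* arcs and later *processes* them. When e is opened, it receives a *level* a(e), the energy of its sortie up to and including e.

*Initialization*

**Step 1.** Compute a return forest φ by Proposition 2.

**Step 2.** Open every arc e leaving a charger, and set a(e) = w_e.

*Iterative procedure*

**Step 3.** If every opened arc has been processed, go to Step 6. Otherwise choose an opened, unprocessed arc e of least level and mark it processed. If e is final, repeat this step.

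**Step 4.** If all children of φ(e) are now processed, set e′ = φ(e). Otherwise let e′ be any unopened leaf leaving the node where e ends.

**Step 5.** Pair e with e′. Open e′ and set a(e′) = a(e) + w_{e′}. Go to Step 3.

*Solution*

**Step 6.** Choose the pairings at the chargers arbitrarily. Use the resulting pairings every day.

### 5.2 Analysis of Algorithm A1

**Proposition 3.** For any return forest, Steps 2–6 are well defined and produce a daily plan whose m sorties partition the arcs. Moreover,

$$a(e)\le a(\varphi(e))\quad\text{for every non-final arc } e. \tag{4}$$

*Proof.* Consider a node v that is not a charger. Suppose d arcs leave v and q of them are not leaves. The d arcs entering v form q nonempty groups, according to their parents. In each group, all members but one can request a leaf in Step 4. Thus at most d − q requests occur at v, and d − q leaves are available there. So Step 4 can always be carried out.

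An arc that is not a leaf is opened only when its last child is processed. Arcs leaving chargers are leaves, because final arcs have no parents. Hence no arc is opened twice, and the algorithm stops.

The m arcs opened in Step 2 start m arc-disjoint routes. Each route is extended until it reaches a final arc. There are exactly m final arcs, so all of them are opened. Whenever an arc is opened, all its children have already been opened. Descending the trees from their roots, we conclude that every arc is opened. Thus the m sorties partition the arcs.

Finally, energies are nonnegative, so arcs are processed in nondecreasing order of level. If e″ is the last processed child of φ(e), then a(e) ≤ a(e″) ≤ a(φ(e)). ∎

**Proposition 4.** If every tree has weight at most Λ, then every sortie produced by Steps 2–6 has energy at most H_mΛ.

*Proof.* Let ℓ₁ ≥ … ≥ ℓ_m be the energies of the sorties. These are also the levels of the m roots. Put A_j = (ℓ₁ + … + ℓ_j)/j.

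Fix j < m, and let S be the set of arcs whose level exceeds ℓ_{j+1}. By (4), a tree containing an arc of S has its root in S. At most j roots belong to S. Hence the total energy of S is at most jΛ.

On the other hand, for each i ≤ j, the arcs of S on the i-th sortie have total energy at least ℓ_i − ℓ_{j+1}. Therefore

$$A_j-\ell_{j+1}\le\Lambda, \qquad\text{and so}\qquad A_j-A_{j+1}=\frac{A_j-\ell_{j+1}}{j+1}\le\frac{\Lambda}{j+1}. \tag{5}$$

The total energy of all arcs is at most mΛ, which gives A_m ≤ Λ. Summing (5) over j = 1, …, m − 1 yields ℓ₁ = A₁ ≤ H_mΛ. ∎

*Proof of Theorem 1.* By Propositions 1 and 2, we may take Λ = (1 + ln m)ρ* ≤ (1 + ln m)R_∞. Propositions 3 and 4 give the bound on the range. Step 1 takes polynomial time. With a priority queue, the other steps take O(n log n) operations. ∎

**The illustrative example (continued).** Flights 1 and 2 are opened at levels 1 and 2. The sweep then proceeds as in Table 2.

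**Table 2.** The sweep.

| Processed flight | Its level | Last child? | Next flight | Its level |
|---|---|---|---|---|
| 1 | 1 | yes | 3 | 4 |
| 2 | 2 | no | 4 | 3 |
| 4 | 3 | no | 5 | 5 |
| 3 | 4 | yes | 6 | 5 |
| 5 | 5 | yes | 7 | 7 |

The sorties are (1,3,6) and (2,4,5,7). The range is 7, and the bound of Proposition 4 is 9.

The algorithm also applies to flow decomposition.

**Corollary.** Consider an integral s–t flow of value F ≥ 1 in an acyclic graph with nonnegative rational arc lengths. Suppose it has a fractional decomposition into paths of length at most R. Then it has a decomposition into F unit paths, each of length at most (1 + ln F)²R. This decomposition can be found in time polynomial in the input size and F.

*Proof.* Replace each arc by one copy per unit of its flow, delete isolated nodes, and merge s and t into a charger. Take the lengths as energies and all transit times equal to 1. Then m = F. Let y_e be the average length, up to and including e, of the fractional paths through the original arc, weighted by their flow values. These numbers satisfy (1)–(3) with ρ = R. Now apply Propositions 2–4. ∎

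**Discussion.** No analysis based only on ρ* can avoid a logarithmic factor. Take a complete binary tree with d levels of nodes. Each node has a flight of energy 1 to its parent, or to the charger in the case of the top node. It also has a flight of energy 0 to the charger. Each bottom node receives two flights of energy 0 from the charger. Here m = 2^d and ρ* ≤ 2, since each node can place all its incoming load on its flight of energy 0. Yet in every plan, the drone on the top flight of energy 1 spends d units.

In this example R₁ = R_∞. Separating these two quantities requires a different construction.

## 6. Gates and trees of gates

We build a subnetwork that a drone can cross without spending energy. By doing so, however, it prevents other drones from leaving certain expensive routes.

### 6.1 Construction

A *pattern* is an acyclic directed multigraph with nodes s ≠ t, in which every node lies on an s–t path. Its h arcs, called *links*, are partitioned into ordered lists, called *tracks*. A track need not be a path of the pattern. The pattern is *L-closed* if every s–t path contains all links of some track that has at least L links.

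From a pattern we build a *gate*. There is a single charger c outside the gate, and every flight takes one day.

1. The nodes of the pattern become *junctions*. Each link (u,v) becomes two *lane flights* u→x→v of energy 0. The new node x is the *crossing* of that link.
2. An *entry flight* arrives at s. A *main exit* of energy 0 leaves t.
3. Each flight from items 1 and 2 that leaves a junction gets its own *supply*, a flight of energy 0 from c to that junction. Each flight from items 1 and 2 that enters a junction gets its own *side exit*, a flight of energy 1 from that junction out of the gate.
4. For each track, with crossings x₁, …, x_q in order, add the flights c→x₁→…→x_q and one flight from x_q out of the gate. These *track flights* all have energy 1. The last also counts as a side exit.

Every junction and crossing has equal in-degree and out-degree. Apart from its entry flight, a gate has at most 6h + 3 flights. At most 2h + 2 of them are exits.

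The network N_L is a tree of copies of this gate. The root gate has depth 1, and its entry flight comes from c and has energy 0. Each exit of a gate of depth less than L is the entry flight of a new gate one level deeper. All exits at depth L end at c. There are at most 2(2h+2)^{L−1} gates, so

$$n\le 6(2h+2)^L. \tag{6}$$

### 6.2 Daily plans in closed gates

**Proposition 5.** If the pattern is L-closed, then every daily plan in N_L has range at least L.

*Proof.* Follow a drone that takes the entry flight of the root gate. A daily plan is a permutation of the flights, so this drone eventually returns to c. To do so, it must pass through one gate at each of the L depths. If it spends at least one unit in each, counting the exit flight, we are done.

Otherwise it spends nothing in some gate. There it uses only lane flights and the main exit, so it follows an s–t path of the pattern. This path contains every link of a track with at least L links. At each crossing of this track, the plan pairs the incoming lane flight with the outgoing lane flight. It must therefore pair the incoming track flight with the outgoing track flight.

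These pairings are the same every day. Hence a drone that starts on the track flies all of it, and spends at least L + 1 units without recharging. ∎

### 6.3 Plans of small range

Let (Q_τ), τ ∈ ℤ, be a sequence of s–t paths of the pattern. We want the drone that reaches s by the entry flight on day τ to follow the lane flights of Q_τ and take the main exit. Call it a *through drone*. The sequence is *admissible* if the following two conditions hold.

(a) No two through drones visit the same node on the same day.

(b) If a through drone visits a crossing on day τ, then no through drone visits the next crossing of the same track on day τ + 1.

**Proposition 6.** If the pattern has an admissible sequence of period q, then N_L has a plan of period q and range at most 3.

*Proof.* First define the *normal pairings*. At a junction, pair each supply with the flight to which it belongs. Pair each incoming lane flight or entry flight with its side exit. At a crossing, pair the incoming lane flight with the outgoing track flight, and the incoming track flight with the outgoing lane flight.

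Suppose that on some day a through drone is to arrive at a node by e and leave by e′. On that day, pair e with e′, and pair the normal predecessor of e′ with the normal successor of e. By (a), at most one such exchange occurs at a node on any day. Use the same sequence (Q_τ) in every gate, and any fixed pairing at c. This defines a plan of period q.

A through drone spends no energy. Every drone that leaves a gate either reaches c or becomes a through drone in the next gate. It then remains a through drone until it reaches c. So it suffices to bound the energy that any other drone spends before leaving its current gate.

A drone on a supply either takes a side exit at once or takes a lane flight to a crossing. In the latter case no through drone is at that crossing, since it would have arrived by the same flight. The drone therefore joins the track.

A drone on a track remains on it at a crossing only if it meets a through drone there. By (b), this cannot happen at two successive crossings. Thus it flies at most two track flights. Unless one of these leaves the gate, it then takes a lane flight to a junction, followed by the side exit of that lane flight. Its total energy is at most 3. ∎

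## 7. Two-day plans against daily plans

*Proof of Theorem 2.* Let the pattern consist of two internally disjoint s–t paths P₀ and P₁, each with L links. The links of each path, in their natural order, form one track. The pattern is L-closed, so R₁ ≥ L by Proposition 5. Since h = 2L, inequality (6) gives n ≤ 6(4L+2)^L.

Set Q_τ = P₀ for even τ and Q_τ = P₁ for odd τ. All lane routes from s to a given node take the same number of days, so (a) holds. The through drone that is at s on day τ visits its i-th crossing on day τ + 2i − 1. Hence through drones visit the crossings of P₀ only on odd days, and those of P₁ only on even days. This proves (b), and Proposition 6 completes part (i).

For part (ii), replace every flight of energy 1 by a path of M one-day flights. Then give every flight energy 1. The new nodes offer no choices, so the daily plans of the two networks correspond to each other. It follows that R₁ ≥ LM.

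Keep the two-day pairings at the original nodes. A drone on a track now needs M days to go from one crossing to the next. Since M is odd, it still cannot meet through drones at two successive crossings. Thus the proof of Proposition 6 applies, and a sortie contains at most three of the subdivided flights.

We count the other flights of a sortie. There are at most three before the drone becomes a through drone. After that there are 2L + 1 in each of at most L gates. The range is therefore at most

$$3M+3+L(2L+1)\le 4M.$$

In both families ln n = O(L ln L) as L → ∞, while R₁/R_∞ ≥ L/4. This gives the stated asymptotic bound. ∎

**Remark 4.** The network in part (i) becomes acyclic when c is split into a source and a sink. Giving weight 1/2 to each sortie that starts on one of two consecutive days yields a fractional path decomposition. Hence the factor (1 + ln F)² in the Corollary cannot be replaced by o(log F / log log F), even when the given decomposition is half-integral.

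## 8. Hardness of approximating the best daily plan

*Proof of Theorem 3.* Take a formula with r clauses, each containing three literals. A *conflict* is a pair of occurrences of complementary literals in different clauses.

Build a pattern with nodes s = z₀, z₁, …, z_r = t. For each occurrence α in clause i, add a path P_α from z_{i−1} to z_i with new interior nodes. Its first link forms a track by itself. In addition, P_α has L links for each conflict containing α. For a conflict {α,β}, the 2L links assigned to it form one track, ordered alternately from P_α and P_β.

An s–t path selects one occurrence in each clause. Suppose the formula is unsatisfiable. Then every selection contains both members of a conflict, so the path contains the whole track of that conflict. The pattern is L-closed, and R₁ ≥ L by Proposition 5.

Suppose instead that the formula is satisfiable. Select a true occurrence in each clause, and let Q be the corresponding path. No conflict has both members selected, so Q contains no two consecutive links of any track. The constant sequence Q_τ = Q therefore satisfies (b). It also satisfies (a), because through drones follow the same path and start on different days. Proposition 6 gives R₁ ≤ 3.

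The pattern has h = O(Lr²) links. For fixed L, inequality (6) shows that N_L has polynomial size. This proves the first assertion.

For the second, take L = ⌈(log r)^{2/ε}⌉. Then

$$\log n=O(L\log r)=O\bigl(L^{1+\varepsilon/2}\bigr).$$

Thus N_L can be built in quasi-polynomial time. Also (log n)^{1−ε} = O(L^{1−ε/2}), which is less than L/3 for large r. An approximation within this factor would distinguish the two cases, and so would decide satisfiability in quasi-polynomial time. ∎

## 9. Conclusion

On a fixed flight network, repeating the same connections every day can increase the required battery capacity by an unbounded factor. That factor is never more than (1 + ln m)². A plan achieving this bound comes from a linear program, a confluent flow and a single sweep through the flights. It uses the same drones and flies the same flights as the plan with which it is compared.

The bounds do not match. The worst-case price lies between Ω(log n / log log n) and O(log² n), and we have not determined whether the two logarithms in Theorem 1 can be replaced by one. Our guarantee also does not cover benefits that depend on the chosen connections, or the joint choice of deadhead flights and recharging stops. Remark 2 shows that an extension to such models will need assumptions on the permitted connections.

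## References

1. Kats, V. and Levner, E. (2024). Maximizing the average environmental benefit of a fleet of drones under a periodic schedule of tasks. *Algorithms*, 17.
2. Karzanov, A.V. and Livshits, E.M. (1978). Minimal quantity of operators for serving a homogeneous linear technological process. *Automation and Remote Control*, 39.
3. Orlin, J.B. (1982). Minimizing the number of vehicles to meet a fixed periodic schedule: An application of periodic posets. *Operations Research*, 30(4), 760–776.
4. Gopalan, R. and Talluri, K.T. (1998). The aircraft maintenance routing problem. *Operations Research*, 46(2), 260–271.
5. Talluri, K.T. (1998). The four-day aircraft maintenance routing problem. *Transportation Science*, 32(1), 43–53.
6. Meunier, F., Parmentier, A. and Tellache, N.E. (2025). Aircraft routing: Periodicity and complexity. arXiv:2508.05532.
7. Pieńkosz, K. and Kołtyś, K. (2015). Integral flow decomposition with minimum longest path length. *European Journal of Operational Research*, 247(2), 414–420.
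8. Dokka, T. and Goerigk, M. (2019). The multi-level bottleneck assignment problem: Complexity and solution methods. arXiv:1910.12504.
9. Chen, J., Kleinberg, R.D., Lovász, L., Rajaraman, R., Sundaram, R. and Vetta, A. (2007). (Almost) tight bounds and existence theorems for single-commodity confluent flows. *Journal of the ACM*, 54(4). doi:10.1145/1255443.1255444.
10. van Aardenne-Ehrenfest, T. and de Bruijn, N.G. (1951). Circuits and trees in oriented linear graphs. *Simon Stevin*, 28, 203–217.
11. Dietz, P.F. and Sleator, D.D. (1987). Two algorithms for maintaining order in a list. *Proceedings of the 19th ACM Symposium on Theory of Computing*, 365–372.
12. Adler, M., Berenbrink, P., Friedetzky, T., Goldberg, L.A., Goldberg, P. and Paterson, M. (2003). A proportionate fair scheduling rule with good worst-case performance. *Proceedings of the 15th ACM Symposium on Parallelism in Algorithms and Architectures*, 101–108.
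13. Gabow, H.N., Maheshwari, S.N. and Osterweil, L.J. (1976). On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering*, SE-2(3), 227–231.
14. Hane, C.A., Barnhart, C., Johnson, E.L., Marsten, R.E., Nemhauser, G.L. and Sigismondi, G. (1995). The fleet assignment problem: Solving a large-scale integer program. *Mathematical Programming*, 70, 211–232.
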